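\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amsthm, amssymb, natbib}

\newtheorem{Definition}{Definition}[section]
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Corollary}{Corollary}[section]

\newcommand{\X}{\mathcal{X}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\UE}{\bar{E}_{\chi}}

\begin{document}

\title{Universal risk neutral measures for submodular multivariate contingent claims}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study upper hedging prices of claims on $d$ assets in the $N$-round lattice binomial model.
A single risk neutral measure attains the upper hedging price of every supermodular European option,
but for submodular options on three or more assets no such measure exists in general.
Assuming that the up and down moves of each asset have equal size,
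we construct one risk neutral measure that prices every European option with a nonnegative submodular payoff function within a factor $O(\log d)$ of its upper hedging price, uniformly in $N$.
For $N \ge \log_2 d$, no payoff-independent measure achieves a smaller order.
The bound passes to the Black-Scholes-Barenblatt limit for bounded Lipschitz payoff functions,
and it gives a randomized $O(\log d)$-approximation from polynomially many evaluations of the payoff function.
We also determine the optimal factor in the same model for nonnegative submodular functions of monotone functionals of the individual paths, and for American options with nonnegative submodular payoff functions.
In both cases it is of order $d$ when $N$ is large.
\end{abstract}

\section{Introduction}
The binomial model of one asset is complete, and every contingent claim in it has a unique price \citep{Cox}.
The lattice binomial model of several assets \citep{Boyle} is incomplete.
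The absence of arbitrage fixes the law of each asset, but the dependence between the assets may be chosen afresh in each round.
The upper hedging price of a claim is its expectation under the least favorable of these choices.

\cite{Matsuda} studied this price in the framework of game-theoretic probability \citep{Shafer}.
For European options with supermodular payoff functions, they showed that the least favorable risk neutral measure is given by the Lov\'asz extension and does not depend on the payoff function.
They proved a corresponding result for submodular payoff functions of two assets.
\cite{Kedra} gave further formulas under supermodularity assumptions, covering some path-dependent claims.
\cite{Matsuda} left open the case of submodular payoff functions of three or more assets, which they regarded as intractable in high dimension,
and they asked for extensions to path-dependent and American options.

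Nonnegative submodular payoff functions include the call on the maximum, the put on the minimum, spread options, and all portfolios of long positions in these.
For three or more assets they have no common least favorable measure.
For example, with moves $\pm 1$, the claim $|x_i-x_j|$ requires assets $i$ and $j$ to move in opposite directions, which is impossible for all pairs among three assets.
This reflects the lack of a lower Fr\'echet bound in dimension three or more, apart from special marginal laws \citep{Dhaene,Puccetti}.

It is therefore natural to ask how close one measure can come.
For nonnegative submodular functions that are also monotone, independence is within the factor $e/(e-1)$ of the worst dependence \citep{Calinescu,Agrawal}.
Without monotonicity there is no such bound, as noted by \cite{Rubinstein} and \cite{Chekuri}.
Their results for set functions either change the marginal laws or deteriorate as a marginal probability tends to one.
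In our model with moves $\pm1$, the claim that pays one if the first asset always rises and the second always falls has upper hedging price $2^{-N}$, but price $4^{-N}$ under independence.

In this paper, we call a risk neutral measure \textit{$\kappa$-universal} for a class of claims if it prices each of them within a factor $\kappa$ of its upper hedging price.
For the \textit{symmetric} model, in which the two moves of each asset have equal size, we find the optimal order of $\kappa$ for three classes of claims with nonnegative submodular payoff functions.
\begin{center}
\begin{tabular}{lll}
\hline
Class & Attained for every $N$ & Necessary for large $N$ \\
\hline
European (Theorems \ref{th_eu}, \ref{th_eu_low}) & $C\log d$ & $\lfloor \log_2 d\rfloor/4$ \\
Path-dependent (Theorem \ref{th_path}) & $132\,d$ & $d/8$ \\
American (Theorem \ref{th_am}) & $32\,d$ & $d/6$ \\
\hline
\end{tabular}
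\end{center}
Here $C$ is an absolute constant, which is large in our proof.
The path-dependent class consists of submodular functions of one monotone functional of the path of each asset, and its upper bound holds without symmetry.
The European bound has several consequences.
Hedging each asset separately costs at most $C\log d$ times the upper hedging price,
and this price can be approximated within $O(\log d)$ from polynomially many evaluations of the payoff function.

The main point is that these factors do not depend on $N$.
A bound for one round, inserted into the backward induction, would be raised to the power $N$.
We instead prove an inequality for the terminal prices, which splits an arbitrary dependence into product laws at dyadic scales of tail probability.
We then produce all these scales with one martingale.
In it, the assets follow a hidden random walk, estimate from its first steps how far into the tail it is going, and deviate from it at a corresponding rate.

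We write price changes additively.
Submodularity is invariant under increasing transformations of the coordinates, so the results for the symmetric model also apply to multiplicative models with returns $\pm a_i$, $0<a_i<1$.

Section 2 formulates the problem.
Section 3 develops inequalities for nonnegative submodular functions.
Section 4 treats European options, and section 5 treats path-dependent and American options.
Section 6 concludes.
Two estimates on the binomial distribution are proved in the appendices.

\section{Game-theoretic formulation}
In this section, we recall the upper hedging price and define the three classes of claims.

\subsection{Definitions and notation}
Let $d\ge2$ and $\chi=\prod_{i=1}^d\{a^{(i)}_1,a^{(i)}_2\}$ with $a^{(i)}_1<0<a^{(i)}_2$.
In round $n=1,\cdots,N$, Investor chooses $M_n\in\mathbb{R}^d$, then Market chooses $x_n\in\chi$, and the capital of Investor changes by $M_n^{\top}x_n$.
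We write $S_n=x_1+\cdots+x_n$.
The \textit{upper hedging price} $\UE(f)$ of $f:\chi^N\to\mathbb{R}$ is the least initial capital from which Investor can guarantee a final capital of at least $f$.
The model is \textit{symmetric} if $a^{(i)}_1=-a^{(i)}_2$ for all $i$. In this case we rescale so that $\chi=\{-1,1\}^d$.

A probability measure $P$ on $\chi^N$ is \textit{risk neutral} if $S_n$ is a martingale under $P$.
The backward induction in section 2.2 of \cite{Matsuda} gives
\[
	\UE(f)=\max_{P \text{ risk neutral}} E_P(f).
\]
Under a risk neutral measure, the conditional law of $x_{n,i}$ given the past of all assets is the unique law with mean zero on $\{a^{(i)}_1,a^{(i)}_2\}$.
Hence the law of the path of each single asset does not depend on $P$.
Mixtures of risk neutral measures are risk neutral, and so is the law of any martingale with increments in $\chi$ in a larger filtration.
We denote by $P_0$ the risk neutral measure under which the assets are independent.

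An American option $f=(F_0,\cdots,F_N)$ pays $F_n(S_n)$ if it is exercised at time $n$.
Its upper hedging price $\UE(f)$ is the least initial capital from which Investor can keep his capital at least $F_n(S_n)$ for every $n$.
Put $E_P(f)=\max_\tau E_P[F_\tau(S_\tau)]$, where $\tau\le N$ ranges over stopping times of the moves.
Then $\UE(f)=\max_P E_P(f)$ again, since both sides are computed by the same backward induction with a maximum with $F_n(S_n)$ inserted in each step.

Throughout, $L=1+\log d$.
The letters $C$ and $c$ denote positive absolute constants, and $A\lesssim B$ means $A\le CB$.

\subsection{Universal risk neutral measures}
A function $G$ on a product of subsets of $\mathbb{R}$ is \textit{submodular} if $G(x\vee y)+G(x\wedge y)\le G(x)+G(y)$,
where $\vee$ and $\wedge$ are the coordinatewise maximum and minimum.
It suffices to check this for each pair of coordinates with the others fixed \citep{Topkis}.

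\begin{Definition}
\begin{itemize}
\item The \textit{European class} consists of the claims $F(S_N)$, where $F$ is nonnegative and submodular.
\item The \textit{path-dependent class} consists of the claims $F(\varphi_1,\cdots,\varphi_d)$, where $F$ is nonnegative and submodular and $\varphi_i$ is a real-valued nondecreasing function of the moves $(x_{1,i},\cdots,x_{N,i})$ of asset $i$.
\item The \textit{American class} consists of the American options for which every $F_n$ is nonnegative and submodular.
\end{itemize}
A risk neutral measure $P$ is \textit{$\kappa$-universal} for a class if $\UE(f)\le\kappa E_P(f)$ for all $f$ in the class.
\end{Definition}

For example, $\varphi_i$ may be the average price, the running maximum, the indicator of crossing an upper barrier, or the sum of the moves over a given set of rounds.

\section{Nonnegative submodular functions}
In this section, $\X=\X_1\times\cdots\times\X_d$ is a product of finite subsets of $\mathbb{R}$ and $G:\X\to[0,\infty)$ is submodular.
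We fix laws $\mu_i$ on $\X_i$.
A \textit{coupling} is a random vector with these marginal laws, and $Z$ is the coupling with independent coordinates.
We often use that both $G(x\vee y)$ and $G(x\wedge y)$ are at most $G(x)+G(y)$.

\subsection{Comparison with independent coordinates}
Let $y\vee_i u$ be the vector $y$ with $y_i$ replaced by $\max(y_i,u)$, and define $y\wedge_i u$ similarly.
Changing one coordinate at a time, we obtain from submodularity
\begin{equation}
	G(y\vee x)-G(y)\le\sum_i \{G(y\vee_i x_i)-G(y)\}, \label{onebyone}
\end{equation}
and the same inequality with $\wedge$.
The next lemma is a variant of the correlation gap inequalities of \cite{Calinescu} and \cite{Agrawal}.

\begin{Lemma}\label{lem_gap}
Let $X$ and $Y$ be independent random vectors in $\X$, and let $Y$ have independent coordinates.
\begin{itemize}
\item[(i)] If $X_i$ and $Y_i$ have the same law for each $i$, then $EG(Y\vee X)$ and $EG(Y\wedge X)$ are at most $2EG(Y)$.
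\item[(ii)] If $G$ is nondecreasing, $\lambda\ge0$, and $\Pr(X_i\ge y)\le\lambda\Pr(Y_i\ge y)$ for all $i$ and $y>\min\X_i$, then $EG(X)\le(1+\lambda)EG(Y)$.
\end{itemize}
\end{Lemma}
\begin{proof}
Put $\delta_i(u)=E[G(Y\vee_i u)-G(Y)]$ and let $Y'$ be an independent copy of $Y$.
The maximum and the minimum of $Y_i$ and $Y_i'$ are a rearrangement of these two variables.
Hence, by \eqref{onebyone} with $\wedge$,
\[
	\sum_i E\delta_i(Y_i')=\sum_i E[G(Y)-G(Y\wedge_i Y_i')]\le E[G(Y)-G(Y\wedge Y')]\le EG(Y).
\]
Also $EG(Y\vee X)\le EG(Y)+\sum_iE\delta_i(X_i)$ by \eqref{onebyone}.
This proves (i) for $\vee$, and reversing all the orders proves it for $\wedge$.
In (ii), $\delta_i$ is nondecreasing and vanishes at $\min\X_i$, so that $E\delta_i(X_i)\le\lambda E\delta_i(Y_i')$.
It remains to note that $G(X)\le G(Y\vee X)$.
\end{proof}

\subsection{Monotone minorants}
For $s\in\{-1,1\}^d$, write $x\le_s y$ if $s_ix_i\le s_iy_i$ for all $i$, and let $\vee_s$ be the maximum in this order.
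Put $I^{\pm}=\{i\mid s_i=\pm1\}$ and write $x=(x^+,x^-)$ for the corresponding two blocks of $x$.
Define
\[
	H_s(x)=\min\{G(y)\mid y\in\X,\ x\le_s y\}.
\]
Then $0\le H_s\le G$, and $H_s$ is nondecreasing for $\le_s$.
It is also submodular, by the usual argument for partial minimization \citep{Topkis}:
$x\le_s y$ and $x'\le_s y'$ imply $x\vee x'\le_s y\vee y'$ and $x\wedge x'\le_s y\wedge y'$.

\begin{Proposition}\label{prop_mono}
Let $s$ be uniform on $\{-1,1\}^d$. For $x,z\in\X$ and $w=x\vee_s z$,
\begin{equation}
	G(x)\le4E_s[H_s(w)+G(w\vee z)+G(w\wedge z)]. \label{pointwise}
\end{equation}
If $X$ is a coupling and $X,Z,s$ are independent, then
\begin{equation}
	EG(X)\le4EH_s(X\vee_s Z)+16EG(Z). \label{reduction}
\end{equation}
\end{Proposition}
\begin{proof}
First, $G(x)\le4E_sG(w)$ by the random set argument of \cite{Feige}.
Namely, let $A=\{i\mid x_i\ge z_i\}$.
The two vectors $w$ obtained from $s$ and from $s$ reversed on $A$ have a maximum that agrees with $x$ on $A$ and with $w$ off $A$.
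Reversing $s$ off $A$ gives a second such maximum, and the minimum of the two is $x$.
Thus the four values of $G(w)$ sum to at least $G(x)$.

Next, let $w\le_s y$.
We have $w\vee z=(w^+,z^-)$ and $w\wedge z=(z^+,w^-)$, so that
\[
	\{y\vee(w\wedge z)\}\wedge(w\vee z)=(y^+,w^-)\wedge(w^+,z^-)=w.
\]
Hence $G(w)\le G(y)+G(w\wedge z)+G(w\vee z)$, and minimizing over $y$ gives \eqref{pointwise}.

Finally, substitute $X$ and $Z$ for $x$ and $z$.
Each of the last two terms in \eqref{pointwise} has expectation at most $2EG(Z)$,
by Lemma \ref{lem_gap} (i) applied to one block conditionally on $s$ and on the other block of $Z$.
\end{proof}

Now fix $s$ and put $h=H_s$.
\textit{In all statements about $h$, we reverse the order of $\X_i$ for $i\in I^-$.}
We write $\bot$ for the least element of a coordinate or a block, and $T_i(y)=\mu_i\{y'\mid y'\ge y\}$ for the tail function, both in the new order.
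Then $h(a,r)$ is a nonnegative nondecreasing function of the two blocks, and its submodularity reads
\begin{equation}
	h(a\vee a',r\wedge r')+h(a\wedge a',r\vee r')\le h(a,r)+h(a',r'). \label{twoblock}
\end{equation}
In particular, $h$ is submodular in each block.

\begin{Lemma}\label{lem_h}
\begin{itemize}
\item[(i)] $h(a,r)+h(a',r')\le h(a\vee a',r\vee r')+h(a,r')$.
\item[(ii)] Let $Y$ have independent coordinates, and let the blocks $X^+$ and $X^-$ of $X$ be independent of each other.
If $\Pr(X_i\ge y)\le\lambda_{\pm}\Pr(Y_i\ge y)$ for $i\in I^{\pm}$ and $y>\bot$, then $Eh(X)\le(1+\lambda_+)(1+\lambda_-)Eh(Y)$.
\end{itemize}
\end{Lemma}
\begin{proof}
By \eqref{twoblock}, the right hand side of (i) is at least $h(a\vee a',r')+h(a,r\vee r')$, and monotonicity gives (i).
For (ii), apply Lemma \ref{lem_gap} (ii) to each block in turn, conditionally on the other block.
\end{proof}

\subsection{Decomposition into scales}
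For $j\ge0$, let $Y^{(j)}$ have independent coordinates with
\[
	\Pr(Y^{(j)}_i\ge y)=\begin{cases}\min\{1,2^jT_i(y)\} & (T_i(y)\ge2^{-j}/d),\\ 0 & (\text{otherwise}).\end{cases}
\]
Lemma \ref{lem_h} (i) allows us to merge two independent scenarios at the cost of a term in which the two blocks are independent.
Repeating this gives the following.

\begin{Proposition}\label{prop_scale}
If a random vector $W$ satisfies $\Pr(W_i\ge y)\le2T_i(y)$ for all $i$ and $y$, then
\[
	Eh(W)\le90\sum_{j\ge0}2^{-j}Eh(Y^{(j)}).
\]
\end{Proposition}
\begin{proof}
For a finite measure $\nu$ on $\X$, let $V_\nu$ be the maximum of the points of a Poisson process with intensity $\nu$, or $\bot$ if there is no point.
Put $\Psi(\nu)=Eh(V_\nu)$ and $\Psi^*(\nu)=Eh(V_\nu^+,\widetilde V_\nu^-)$, where $\widetilde V_\nu$ is an independent copy of $V_\nu$.
The functional $\Psi^*$ is nondecreasing in $\nu$.
Lemma \ref{lem_h} (i), applied to independent $V_\nu$ and $V_{\nu'}$, gives
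\begin{equation}
	\Psi(\nu)+\Psi(\nu')\le\Psi(\nu+\nu')+\Psi^*(\nu+\nu'). \label{merge}
\end{equation}

Let $\pi$ be the law of $W$.
Put $D_{-1}=\emptyset$ and $D_j=\{w\mid T_i(w_i)\ge2^{-j}/d \text{ for all } i\}$ for $j\ge0$.
The assumption gives $\Pr(T_i(W_i)<t)\le2t$, and hence $\pi(D_j^c)\le2^{1-j}$.
Let $\nu_j$ and $\eta_j$ be the restrictions of $2^j\pi$ to $D_j$ and to $D_j\setminus D_{j-1}$.
Since $\nu_j=2\nu_{j-1}+\eta_j$, two applications of \eqref{merge} give
\begin{equation}
	2\Psi(\nu_{j-1})+\Psi(\eta_j)\le\Psi(\nu_j)+2\Psi^*(\nu_j). \label{step}
\end{equation}
The mass $m$ of $\eta_j$ is at most $4$.
Keeping only one point of the Poisson process and using $(1-e^{-m})/m\ge1/5$, we get $\Psi(\eta_j)\ge\frac15\int h\,{\rm d}\eta_j$.
Multiply \eqref{step} by $2^{-j}$ and sum over $j\ge0$.
The terms $2^{-j}\Psi(\nu_j)$ telescope, and they tend to zero because $h$ is bounded.
Therefore
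\[
	Eh(W)\le10\sum_{j\ge0}2^{-j}\Psi^*(\nu_j).
\]
For $y>\bot$, the probability that the $i$-th coordinate of $V_{\nu_j}$ is at least $y$ is at most $\min\{1,2^{j+1}T_i(y)\}$, and it is zero if $T_i(y)<2^{-j}/d$.
Thus Lemma \ref{lem_h} (ii) with $\lambda_{\pm}=2$ gives $\Psi^*(\nu_j)\le9Eh(Y^{(j)})$.
\end{proof}

\subsection{Spread vectors}
We return to the original orders and write $T_i^s(y)=\mu_i\{y'\mid s_iy'\ge s_iy\}$.
The next definition describes a random vector that contains all the scales $Y^{(j)}$.

\begin{Definition}
Let $K\ge1$ and $0<\gamma\le1$.
A random vector $Y$ in $\X$ is \textit{$(K,\gamma)$-spread} if there are a uniform $s\in\{-1,1\}^d$, a $\sigma$-field $\G$ independent of $s$, an event $\mathcal{E}\in\G$ and a $\G$-measurable $U>0$ with the following properties.
\begin{itemize}
\item The coordinates of $Y$ are conditionally independent given $\G$ and $s$.
\item $\Pr(\mathcal{E}\cap\{U\in I\})\ge\gamma|I|$ for every interval $I\subset(0,1/K]$.
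\item On $\mathcal{E}$, whenever $T_i^s(y)\ge U/d$,
\[
	\Pr(s_iY_i\ge s_iy\mid\G,s)\ge\gamma\min\left\{1,\frac{T_i^s(y)}{KU}\right\}.
\]
\end{itemize}
\end{Definition}

\begin{Theorem}\label{th_spread}
If $Y$ is $(K,\gamma)$-spread, then for every nonnegative submodular $G$ and every coupling $X$,
\[
	EG(X)\le16EG(Z)+2880\,\gamma^{-3}K\,EG(Y).
\]
\end{Theorem}
\begin{proof}
Condition on $s$ and put $h=H_s$.
The events $\mathcal{E}_j=\mathcal{E}\cap\{2^{-j-1}<KU\le2^{-j}\}$, $j\ge0$, are disjoint, and $\Pr(\mathcal{E}_j)\ge\gamma2^{-j-1}/K$.
On $\mathcal{E}_j$, the conditional tail probabilities of $Y$ are at least $\gamma$ times those of $Y^{(j)}$.
Hence $Eh(Y^{(j)})\le4\gamma^{-2}E[h(Y)\mid\G]$ on $\mathcal{E}_j$, by Lemma \ref{lem_h} (ii).
It follows that
\[
	\sum_{j\ge0}2^{-j}Eh(Y^{(j)})\le8\gamma^{-3}K\,Eh(Y)\le8\gamma^{-3}K\,EG(Y).
\]
Apply Proposition \ref{prop_scale} to $W=X\vee_sZ$, average over $s$, and use \eqref{reduction}.
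\end{proof}

Without the martingale constraint, spread couplings are easy to find.
This gives an approximate substitute for the lower Fr\'echet bound.

\begin{Corollary}
For each $d\ge2$ there is a copula with the following property.
For any finitely supported marginal laws, the coupling $Y$ given by this copula satisfies $EG(X)\le C\log d\cdot EG(Y)$ for all couplings $X$ and all nonnegative submodular $G$.
\end{Corollary}
\begin{proof}
Let $K=2(1+\log2d)$ and let $U$ be uniform on $(0,1)$.
Given $U=u$, let $V_1,\cdots,V_d$ be independent, with density $1/(K\max(u,v))$ on $\{v\in(0,1)\mid u/(2d)\le v\le2du\}$ and with the remaining mass, which is at least $1/2$, at $u$.
This kernel is symmetric, so each $V_i$ is uniform.
Moreover, $\Pr(V_i<t\mid U)\ge\frac12\min\{1,t/(KU)\}$ for $t\ge U/d$.
Apply the quantile function of $\mu_i$ to $1-V_i$ if $s_i=1$ and to $V_i$ if $s_i=-1$.
The resulting coupling is $(K,1/2)$-spread, and we mix it in equal proportions with $Z$.
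\end{proof}

\section{European options}
In this section, the model is symmetric.
We construct a risk neutral measure under which $S_N$ is spread with $K=4L$.
Put $\beta(t)=2^{-N}\binom Nt$ and $B(t)=\sum_{u\le t}\beta(u)$.

\subsection{Construction of the risk neutral measure}
Let $\sigma_1,\cdots,\sigma_N$ and $s_1,\cdots,s_d$ be independent fair signs.
We call $\sigma$ the \textit{leader}.
The moves are
\begin{equation}
	x_{n,i}=s_i\varepsilon_{n,i}\sigma_n, \label{follow}
\end{equation}
where the sign $\varepsilon_{n,i}$ is determined by $\sigma_1,\cdots,\sigma_{n-1}$ and by independent randomization private to asset $i$.
Any rule of this form defines a risk neutral measure.
We call $(\varepsilon_{n,i}\sigma_n)_n$ the $i$-th \textit{follower}.

Let $n_0=\lfloor N/(1000L)\rfloor$ and $\alpha=n_0/N$.
We think of an integer $k$ as the total number of down moves of the leader, and call it \textit{admissible} if $k\ge1$ and $B(k-1)<1/4$.
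For admissible $k$, put
\[
	z_k=N-2k+1,\quad g_k=\frac N{z_k},\quad\theta_k=\log\frac{N-k+1}k,\quad r_k=\left\lceil\frac N{8k}\right\rceil,
\]
\[
	l_k=\min\left\{k,\frac L{\theta_k},\sqrt{2kL}\right\},\quad J_k=4l_kg_k+2g_k^2.
\]
For integers $J\ge0$ and $\rho\ge1$, define
\[
	w_k(J,\rho)=\begin{cases}1/(Lg_k^2\rho) & (J\le J_k,\ \rho\le\min\{r_k,8d\}),\\ 0 & (\text{otherwise}).\end{cases}
\]
Let $k_0$ be the number of down moves of the leader in the first $n_0$ rounds.
An admissible $k$ is \textit{compatible} with $k_0$ if
\begin{equation}
	|k_0-\alpha k|\le2\sqrt{\alpha k}. \label{compatible}
\end{equation}
Let $\bar w_{k_0}(J,\rho)$ be the maximum of $w_k(J,\rho)$ over the compatible $k$, or zero if there is none.
The first lemma says that a follower can prepare for all compatible values of $k$ at once.

\begin{Lemma}\label{lem_mass}
There is an absolute constant $C_0$ such that $\sum_{J,\rho}\bar w_{k_0}(J,\rho)\le C_0$ for all $d$, $N$ and $k_0$.
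\end{Lemma}
\begin{proof}
See Appendix A.
\end{proof}

Each follower uses the following rule.
\begin{itemize}
\item It copies the leader in the first $n_0$ rounds.
\item It then draws the pair $(J,\rho)$ with probability $\bar w_{k_0}(J,\rho)/(2C_0)$.
With the remaining probability, which is at least $1/2$, it copies the leader to the end.
\item If it draws $(J,\rho)$, it starts from $\varepsilon_{n,i}=1$ for all $n$ and reverses the sign at round $n_0+\rho$.
It also draws $J$ rounds independently and uniformly from $\{n_0+\rho+1,\cdots,N\}$, and each draw reverses the sign at that round.
\end{itemize}
All these draws are made immediately after round $n_0$.
The set of rounds in the last step is nonempty by \eqref{basic} in Appendix A.
Let $P_1$ be the resulting risk neutral measure, and put $P_*=(P_0+P_1)/2$.

Let $k$ now be the actual number of down moves of the leader.
Let $n_0+\rho_0$ be the time of its first down move after round $n_0$, with $\rho_0=\infty$ if there is none.
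Let $V$ be uniform on $(0,1)$ and independent of everything else.

\begin{Lemma}\label{lem_hit}
There are an absolute constant $\gamma\in(0,1]$, and an event $\mathcal{E}$ and a variable $U>0$ determined by $(k,k_0,\rho_0,V)$, such that the following hold.
\begin{itemize}
\item[(i)] $\Pr(\mathcal{E}\cap\{U\in I\})\ge\gamma|I|$ for every interval $I\subset(0,1/4]$.
\item[(ii)] On $\mathcal{E}$, the number $D$ of down moves of a follower satisfies
\[
	\Pr(D\le t\mid\sigma,V)\ge\gamma\min\left\{1,\frac{B(t)}{LU}\right\}\quad\text{whenever } B(t)\ge U/d.
\]
\end{itemize}
\end{Lemma}
\begin{proof}
See Appendix B.
\end{proof}

\subsection{The optimal factor}
Let each $\mu_i$ be the law of a sum of $N$ fair signs.
Then $T_i^s(s_i(N-2t))=B(t)$, and $s_i(S_N)_i\ge N-2t$ means that the $i$-th follower has at most $t$ down moves.
Thus Lemma \ref{lem_hit} says that $S_N$ is $(4L,\gamma)$-spread under $P_1$, with $\G$ generated by $\sigma$ and $V$.
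Under every risk neutral measure, $S_N$ is a coupling.
Combining these facts with Theorem \ref{th_spread}, we obtain our main result.

\begin{Theorem}\label{th_eu}
In the symmetric model, for all $d\ge2$, all $N\ge1$ and every European option $f=F(S_N)$ with nonnegative submodular $F$,
\[
	E_{P_*}(f)\le\UE(f)\le\max_XEF(X)\le C\log d\cdot E_{P_*}(f),
\]
where $X$ ranges over all couplings of the marginal laws of $S_N$.
In particular, $P_*$ is $C\log d$-universal for the European class.
\end{Theorem}

By linear programming duality, $\max_XEF(X)$ is the least price of a separable claim $\sum_i\psi_i((S_N)_i)$ that dominates $f$.
Each term of this claim can be replicated by trading one asset and looking only at its price.
Hence separate hedging costs at most $C\log d$ times the upper hedging price.
Also, by linearity of $E_{P_*}$, claims $f_1,\cdots,f_m$ in the European class satisfy $\sum_j\UE(f_j)\le C\log d\cdot\UE(\sum_jf_j)$, whatever their number.

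The order of the factor cannot be improved by another choice of the measure.

\begin{Theorem}\label{th_eu_low}
In the symmetric model with $N\ge\log_2d$, a $\kappa$-universal measure for the European class has $\kappa\ge\lfloor\log_2d\rfloor/4$.
\end{Theorem}
\begin{proof}
Put $m=\lfloor\log_2d\rfloor-1$ and take disjoint sets $A^+,A^-$ of $2^m$ assets each.
For $I\subset A^+$ and $I'\subset A^-$ with $|I|=|I'|=2^j$, let
\[
	f_{I,I'}=1\{\max_{i\in I}(S_N)_i\ge N\}\cdot1\{\min_{i\in I'}(S_N)_i\le-N\}.
\]
This function is submodular in each pair of coordinates.
Assign $2^j$ distinct sign sequences $(\varepsilon_n)_n$ to the assets in $I$, assign their negatives to those in $I'$, and use the moves $\varepsilon_n\sigma_n$.
The claim pays when $\sigma$ is one of these sequences, so that $\UE(f_{I,I'})\ge2^{j-N}$.

Let $P$ be $\kappa$-universal.
Let $a$ be the fraction of assets in $A^+$ that always rise, and $r$ the fraction in $A^-$ that always fall.
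Then $E_Pa=E_Pr=2^{-N}$.
Averaging over independent uniform choices of $I$ and $I'$ gives
\[
	2^{-N}\le\kappa\,2^{-j}E_P[\min\{1,2^ja\}\min\{1,2^jr\}]\quad(j=0,\cdots,m).
\]
Since $\sum_{j\ge0}2^{-j}\min\{1,2^ja\}^2\le4a$, summation over $j$ gives $(m+1)2^{-N}\le2\kappa E_P[a+r]=4\kappa2^{-N}$.
\end{proof}

\subsection{Calculation of the price}
The backward induction has $(N+1)^d$ terminal states, and plain Monte Carlo sampling from $P_*$ may miss the rare events that carry the price.
Importance sampling avoids both difficulties.

\begin{Proposition}
In the symmetric model, there is a randomized algorithm that evaluates a nonnegative submodular $F$ at a number of points polynomial in $d$ and $N$,
and with probability at least $2/3$ returns a number between $\UE(f)/(C\log d)$ and $\UE(f)$, where $f=F(S_N)$.
\end{Proposition}
\begin{proof}
First, we estimate $EF(Y)$ when $Y$ has independent coordinates, each taking at most $N+1$ values.
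Let $y^{A}$ be the vector $y$ with the coordinates in $A$ replaced by those of $x$.
If $A^+=\{i\mid x_i>y_i\}$ and $A^-=\{i\mid x_i<y_i\}$ are nonempty, then $x=\bigvee_{i\in A^+}\bigwedge_{j\in A^-}y^{\{i,j\}}$.
Otherwise the same holds with the missing index omitted.
Hence $F(x)\le\sum_{|A|\le2}F(y^A)$.
For $x$ in the support of $Y$, it follows that
\[
	F(x)\le\sum_{|A|\le2}E[F(Y)\mid Y_A=x_A]\le EF(Y)\sum_{|A|\le2}\frac1{\Pr(Y_A=x_A)}.
\]
Choose one of the at most $d^2$ sets $A$ uniformly.
Sample the coordinates in $A$ uniformly on their supports, and the others from the law of $Y$.
The resulting importance sampling estimator is unbiased and lies in $[0,d^2(N+1)^2EF(Y)]$.
By Chebyshev's inequality, polynomially many samples give $EF(Y)$ within a factor $2$, with any prescribed inverse polynomial probability of failure.

Next, divide the paths of the leader into at most $(N+1)^3$ classes according to $(k,k_0,\rho_0)$, and draw one representative uniformly from each class.
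Let $Y$ be the terminal vector obtained when the leader is replaced by the representative of its class.
Put $\Theta=EF(Z)+EF(Y)$, with the representatives held fixed.
By Lemma \ref{lem_hit}, $Y$ is $(4L,\gamma)$-spread for every choice of the representatives, so that $\UE(f)\lesssim L\Theta$.
The mean of $\Theta$ is $2E_{P_*}(f)$, so that $\Theta\le20\UE(f)$ with probability at least $0.9$.
Finally, $\Theta$ is a known positive combination of polynomially many expectations under product laws.
We estimate each within a factor $2$ and divide the result by $40$.
\end{proof}

\subsection{Limiting behavior}
Let $F:\mathbb{R}^d\to\mathbb{R}$ be bounded and Lipschitz.
By the central limit theorem for sublinear expectations \citep{Peng}, the upper hedging price of $F(S_N/\sqrt N)$ converges to $\bar u(0,1)$,
where $\bar u$ is the bounded viscosity solution of the Black-Scholes-Barenblatt equation
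\[
	\frac{\partial\bar u}{\partial t}=\frac12\max_{v\in\{-1,1\}^d}v^{\top}(\nabla^2\bar u)v,\quad\bar u(\cdot,0)=F.
\]
See also section 4.1 of \cite{Matsuda}.
Since Theorem \ref{th_eu} is uniform in $N$, this nonlinear functional of $F$ is comparable with a linear one.

\begin{Corollary}
There is a law $Q$ on $\mathbb{R}^d$ such that, for every bounded Lipschitz nonnegative submodular $F$,
\[
	\int F\,{\rm d}Q\le\bar u(0,1)\le\sup_XEF(X)\le C\log d\int F\,{\rm d}Q,
\]
where $X$ ranges over all random vectors with standard normal marginal laws.
\end{Corollary}
\begin{proof}
The laws of $S_N/\sqrt N$ under risk neutral measures are tight, and their limit points have standard normal marginal laws.
This gives the second inequality.
Let $Q$ be a limit point of these laws under $P_*$, which gives the first.
By the quantile transformation, every $X$ is an almost sure limit of couplings of the marginal laws of $S_N/\sqrt N$.
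The last inequality follows from Theorem \ref{th_eu} along the subsequence defining $Q$.
\end{proof}

\section{Path-dependent and American options}
In this section, we show that the other two classes also have universal measures with factors independent of $N$, and that the optimal factors are of order $d$.

\subsection{Path-dependent options}
We call two assets \textit{antithetic} if their pairs of moves in different rounds are independent, and each pair has the most negatively correlated joint law with mean zero.
The next lemma is the two assets argument of \cite{Matsuda}, applied to paths.

\begin{Lemma}\label{lem_pair}
Let $i\ne j$, let $G$ be a submodular function of two variables, and let $\varphi_i,\varphi_j$ be nondecreasing functions of the moves of assets $i$ and $j$.
Among risk neutral measures, $E_PG(\varphi_i,\varphi_j)$ is largest when these two assets are antithetic.
\end{Lemma}
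\begin{proof}
Let $v_n$ be the expected payoff given the first $n$ rounds when the later rounds are antithetic.
With all other moves fixed, the payoff is submodular in $(x_{n,i},x_{n,j})$, and hence so is $v_n$.
On a $2\times2$ table with given marginal laws, the most negatively correlated law maximizes the expectation of a submodular function.
Thus $v_n$ is a supermartingale under every risk neutral measure.
\end{proof}

Let $P_2$ be the following risk neutral measure.
Choose $\lfloor d/2\rfloor$ disjoint pairs of assets uniformly at random and make each pair antithetic.
Different pairs, and the remaining asset if there is one, are independent.

\begin{Theorem}\label{th_path}
\begin{itemize}
\item In every lattice binomial model and for every $N$, the measure $(P_0+P_2)/2$ is $132d$-universal for the path-dependent class.
\item In the symmetric model with $N\ge16d^4$, a $\kappa$-universal measure for this class has $\kappa\ge d/8$.
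\end{itemize}
\end{Theorem}
\begin{proof}
Let $X$, $Z$ and $Y$ be independent and have the laws of $(\varphi_1,\cdots,\varphi_d)$ under a given risk neutral measure, $P_0$ and $P_2$, respectively.
They have the same marginal laws.
We use section 3 with $G=F$.
Fix $s$, put $h=H_s$, and let $W=X\vee Z$ in the orders attached to $h$.

Let $t_i$ be the largest $y$ with $T_i(y)\ge1/(2d)$, and call the values above $t_i$ \textit{rare}.
Their total probability is less than $1/(2d)$.
Put $R_i=X_i$ if $X_i$ is rare and $R_i=\bot$ otherwise, and put $V=t\vee Z$.
Since $W\le V\vee R$, subadditivity in each block gives
\begin{align*}
	h(W)&\le h(V^+,W^-)+h(R^+,V^-)+h(R),\\
	h(R)&\le h(R^+,\bot)+h(\bot,R^-)+\sum_{i\in I^+,\,j\in I^-}h_{ij}(X_i,X_j).
\end{align*}
Here $h_{ij}(u,v)$ is zero unless $u$ and $v$ are both rare.
In that case it is the value of $h$ at the vector with coordinates $u,v$ at $i,j$ and $\bot$ elsewhere.

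The tail probabilities of $V_i$, $W_i$ and $R_i$ are at most $2dT_i$, $2T_i$ and $T_i$.
By Lemma \ref{lem_h} (ii), the four terms with independent blocks have total expectation at most
\[
	\{3(1+2d)+2(1+2d)+2+2\}Eh(Z)=(10d+9)Eh(Z).
\]
By \eqref{twoblock}, monotonicity and nonnegativity, $h_{ij}$ is supermodular in the new orders, that is, submodular in the original orders.
By Lemma \ref{lem_pair}, $Eh_{ij}(X_i,X_j)$ is at most its value $e_{ij}$ for an antithetic pair.
Under $P_2$, assets $i$ and $j$ are paired with probability at least $1/d$.
Given this, no other coordinate of $Y$ is rare with probability at least $1/2$, independently of $(Y_i,Y_j)$.
The events that exactly the coordinates $i$ and $j$ are rare are disjoint, so that $\sum e_{ij}\le2d\,Eh(Y)$.
Since $h\le F$, \eqref{reduction} gives
\[
	EF(X)\le(40d+52)EF(Z)+8d\,EF(Y)\le66d\{EF(Z)+EF(Y)\}.
\]
This proves the first statement.

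For the second statement, we may assume $d\ge8$.
Put $m=\lfloor\log_2d\rfloor-1$ and $q=2^m>d/4$, and take disjoint sets $A^+,A^-$ of $q$ assets each.
For disjoint sets $\Lambda^+,\Lambda^-$ of $m$ rounds each, let $f_\Lambda$ be the indicator that some asset in $A^+$ rises in every round outside $\Lambda^+$ and some asset in $A^-$ falls in every round outside $\Lambda^-$.
This claim is in the path-dependent class.

Consider the moves $\varepsilon_{n,i}\sigma_n$, where $\varepsilon_{n,i}=\pm1$ for $i\in A^{\pm}$ in the rounds outside $\Lambda^+\cup\Lambda^-$.
Let the assets in $A^+$ run through all $q$ sign patterns on $\Lambda^-$, and those in $A^-$ through all patterns on $\Lambda^+$.
The claim pays whenever $\sigma_n=1$ outside $\Lambda^+\cup\Lambda^-$.
Hence $\UE(f_\Lambda)\ge q^22^{-N}$.

Now fix a risk neutral $P$ and choose $(\Lambda^+,\Lambda^-)$ uniformly.
With probability at most $q2^{-N}$, some asset in $A^+$ always rises.
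For $i\in A^+$ and $j\in A^-$, the probability that $i$ falls exactly $a$ times and $j$ rises exactly $b$ times is at most $2^{-N}N^{\min(a,b)}\le2^{-N}N^{(a+b)/2}$.
These rounds lie in $\Lambda^+$ and $\Lambda^-$, respectively, with probability at most $(2m/N)^{a+b}$.
Since $2m/\sqrt N\le1/(4q)$, the average of $E_P(f_\Lambda)$ is at most
\[
	q2^{-N}+q^22^{-N}\sum_{a\ge1,\,b\ge0}(4q)^{-a-b}\le2q2^{-N}.
\]
Therefore $\kappa\ge q/2\ge d/8$.
\end{proof}

\subsection{American options}
In the symmetric model, let $P_3$ be the law of the moves \eqref{follow} with $\varepsilon_{n,i}=1$ for all $n$ and $i$.

\begin{Theorem}\label{th_am}
Suppose the model is symmetric.
\begin{itemize}
\item For every $N$, the measure $(P_0+P_3)/2$ is $32d$-universal for the American class.
\item If $N$ is sufficiently large in terms of $d$, a $\kappa$-universal measure for this class has $\kappa\ge d/6$.
This holds even if the class is restricted to payoff functions that do not depend on $n$ and are sums of functions of single assets.
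\end{itemize}
\end{Theorem}
\begin{proof}
Put $v_0=E_{P_0}(f)$ and $v_3=E_{P_3}(f)$.
Let $Z_n$ have the law of $S_n$ under $P_0$, and let $\psi_{n,i}(y)$ be the expectation of $F_n(Z_n)$ with the $i$-th coordinate replaced by $y$.
Put $\psi_n(y)=E_sF_n(ys)$, which is even in $y$.

Apply \eqref{pointwise} to $F_n$ on $\{-n,-n+2,\cdots,n\}^d$.
If $y$ is the largest of the numbers $|x_i|$ and $|z_i|$, then $w\le_sys$.
Hence $E_sH_s(w)\le\psi_n(y)\le\sum_i\{\psi_n(x_i)+\psi_n(z_i)\}$.
We bound the other two terms of \eqref{pointwise} by \eqref{onebyone} and its version with $\wedge$.
Taking the expectation over $z=Z_n$, we obtain
\begin{equation}
	F_n(x)\le4\sum_i\{\psi_n(x_i)+\psi_{n,i}(x_i)\}+4dv_3+8v_0, \label{am_hedge}
\end{equation}
since $E\psi_n((Z_n)_i)\le v_3$ and $EF_n(Z_n)\le v_0$.

Each term of the sum in \eqref{am_hedge} is an American option on one asset.
Its value is the same under all risk neutral measures and is attained by a stopping rule that looks only at that asset.
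Using this rule under $P_0$ shows that the value of $(\psi_{n,i})_n$ is at most $v_0$.
For the even functions $(\psi_n)_n$, the rule can be chosen to depend only on the time and on $|(S_n)_i|$.
Under $P_3$ it then depends only on $\sigma$, which shows that the value is at most $v_3$.
Therefore
\[
	\UE(f)\le(4d+8)v_0+8dv_3\le16d\max\{v_0,v_3\}.
\]
The value of $f$ under $(P_0+P_3)/2$ is at least $\max\{v_0,v_3\}/2$, which proves the first statement.

For the second statement, put $R=\lfloor\sqrt N/4\rfloor$.
For $b\in\{2,4,\cdots,2R\}^d$, let $f_b$ be the American option with $F_n(x)=\#\{i\mid x_i=b_i\}$.
Let asset $i$ move opposite to the leader until $\sigma_1+\cdots+\sigma_n$ first equals $-b_i/2$, and together with the leader afterwards.
When this sum has reached $-R$ and returned to zero, $S_n=b$.
The time needed has the law of the hitting time of $2R$.
By the reflection principle, it exceeds $N$ with probability
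\[
	\Pr(-2R\le\sigma_1+\cdots+\sigma_N<2R)\le2R/\sqrt N\le1/2.
\]
Hence $\UE(f_b)\ge d/2$.

On the other hand, fix any path and choose $b$ uniformly.
For each $n$, we have $F_n(S_n)\ge3$ with probability at most $(d/R)^3$.
The mean of $\max_nF_n(S_n)$ is therefore at most $2+(N+1)d^4/R^3$, which is at most $3$ for large $N$.
Thus for every $P$ there is a $b$ with $E_P(f_b)\le3$.
\end{proof}

The payoff functions in the second statement are also supermodular.
Hence the formula of \cite{Matsuda} for supermodular European options does not extend to all American options with supermodular payoff functions, even approximately with a factor $o(d)$.

\section{Conclusion}
We determined, up to constant factors, how well one risk neutral measure can represent the upper hedging prices of nonnegative submodular claims in the symmetric lattice binomial model with many rounds.
The optimal factor is of order $\log d$ for European options and of order $d$ for the path-dependent and American classes.
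None of these factors grows with the number of rounds.

Our logarithmic bound uses the symmetry of the moves.
For European options in a general lattice binomial model we proved only the factor $O(d)$, and we do not know the correct order.

The lower bounds concern measures that do not depend on the payoff function.
They do not show that separate hedging can cost a factor of order $\log d$ more than the upper hedging price, and the worst case of this ratio remains open.
It would also be useful to reduce the constant in Theorem \ref{th_eu}, which is too large for numerical use.

\appendix

\section{Proof of Lemma \ref{lem_mass}}
Let $k$ be admissible. Then $2^{-N}<1/4$, so that $N\ge3$.
Also $\sum_{u=k}^{N-k}\beta(u)>1/2$ and $\beta(u)\le N^{-1/2}$, so that $k\le N/2$ and $z_k\ge\sqrt N/2$.
If $k\ge N/8$, then $r_k=1$.
If $k<N/8$, then $z_k>3N/4$ and $r_k\le N/(4k)$.
In both cases,
\begin{equation}
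	1\le g_k\le2\sqrt N,\quad r_k-1\le z_k/4,\quad N-n_0-r_k\ge N/2. \label{basic}
\end{equation}

Any two values $k,k'$ compatible with $k_0$ satisfy
\begin{equation}
	|\sqrt k-\sqrt{k'}|\lesssim\sqrt L. \label{close}
\end{equation}
Indeed, if $n_0=0$, then $N<1000L$.
Otherwise $\alpha\ge1/(2000L)$, and \eqref{compatible} gives $|\sqrt{\alpha k}-\sqrt{k_0}|\le2$.
We divide the compatible $k$ into three groups and bound the total mass of $\max_kw_k$ over each group.

First, suppose $k\ge N/8$ and $z_k\le\sqrt{NL}$.
Only $\rho=1$ occurs.
We have $Lg_k^2\ge N$ and $J_k\le8\sqrt{NL}\,g_k$.
Hence $w_k(J,1)\le\min\{1/N,64N/J^2\}$, and the sum of this bound over $J$ is bounded.

Second, suppose $k\ge N/8$ and $z_k>\sqrt{NL}$.
Again only $\rho=1$ occurs.
By \eqref{close}, the numbers $z_k$ differ by $O(\sqrt{NL})$, so the numbers $g_k$ in this group are within a constant factor of each other.
Since $\theta_k=\log(1+z_k/k)\ge z_k/(k+z_k)\ge1/g_k$, we have $J_k\le6Lg_k^2$.
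Thus the total mass is bounded.

Third, suppose $k<N/8$.
Then $g_k\le4/3$ and $\theta_k\ge\frac12\log(N/k)$.
With $\lambda_k=\min\{\log(N/k),L\}\ge1$, we have
\[
	w_k(J,\rho)\le\frac1{L\rho},\quad J_k+1\lesssim\min\left\{k,\frac L{\lambda_k}\right\},\quad\sum_{\rho\le\min\{r_k,8d\}}\frac1\rho\lesssim\lambda_k.
\]
Let $k_*$ be the largest member of this group and put $\lambda_*=\lambda_{k_*}$.
Then $\lambda_*\le\lambda_k\le\lambda_*+\log(k_*/k)$.
If $J\le J_k$, then \eqref{close} gives $k_*/k\lesssim1+L/k\lesssim L/(J+1)$.
The total mass is therefore at most a constant times
\[
	\frac1L\sum_{1\le J+1\le CL/\lambda_*}\left(\lambda_*+\log\frac{CL}{J+1}\right),
\]
which is bounded. \qed

\section{Proof of Lemma \ref{lem_hit}}
Let $\mathcal{E}$ be the event that either $k=0$, or $k$ is admissible and compatible with $k_0$ and $\rho_0\le r_k$.
On $\mathcal{E}$, define
\[
	U=V\beta(0)\quad(k=0),\qquad U=B(k-1)+\frac{\rho_0-V}{r_k}\beta(k)\quad(k\ge1),
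\]
and put $U=1$ elsewhere.
For a fixed admissible $k$, we omit the subscript in $z,g,\theta,r$.
We note a consequence of \eqref{compatible}. If $k_0\ge1$, then $\alpha k>1/6$, and hence
\begin{equation}
	k>1000L/6,\quad k_0\le6\alpha k\le k/4,\quad l_k\le\sqrt{2kL}\le k/4. \label{large}
\end{equation}

\medskip\noindent\textit{Proof of (i).}
Given an admissible $k$, the variable $k_0$ is hypergeometric with mean $\alpha k$ and variance at most $\alpha k$.
Thus \eqref{compatible} holds with probability at least $3/4$.
Given such a $k_0$, the remaining $k-k_0\ge3k/4$ down moves are placed uniformly in the last $N-n_0$ rounds.
For each $\rho\le r$, the conditional probability that $\rho_0=\rho$ is therefore at least
\[
	\frac{3k}{4N}\left(1-\frac{(\rho-1)k}{N-n_0}\right)\ge\frac k{2N}\ge\frac1{16r}.
\]
Hence the law of $U$ on $\mathcal{E}$ has density at least $3/64$ on $(B(k-1),B(k))$.
It has density one on $(0,\beta(0))$.
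These intervals cover $(0,1/4]$ up to a finite set.

\medskip\noindent\textit{Proof of (ii).}
A follower copies the leader with probability at least $1/2$, which settles the case $t\ge k$.
It is enough to prove that, on $\mathcal{E}$,
\begin{equation}
	\Pr(D=t\mid\sigma,V)\gtrsim\frac{\beta(t)}{LU}\quad\text{if } t<k\text{ and } B(t)\ge\frac U{2d}. \label{target}
\end{equation}
Indeed, the values $t'$ with $B(t')<U/(2d)$ have total mass less than $U/(2d)$.
This is at most $B(t)/2$ when $B(t)\ge U/d$, so (ii) follows by summation.
Fix $t$ as in \eqref{target} and put $l=k-1-t\ge0$.

\medskip\noindent\textit{Step 1: $U\gtrsim\rho_0g\beta(k-1)$, $\rho_0\le8d$ and $l\le l_k$.}
Suppose $\rho_0\ge2$. Then $k<N/8$, so that $g\le4/3$, $\beta(k)\ge r\beta(k-1)$ and $B(k-1)\le2\beta(k-1)$.
Thus
\[
	\rho_0\beta(k-1)/2\le U\le2dB(k-1)\le4d\beta(k-1),
\]
which gives the first two claims.
Suppose $\rho_0=1$. For integers $0\le j\le g/100$, the bound $g\le2\sqrt N$ gives
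\[
	\frac{\beta(k-1-j)}{\beta(k-1)}=\prod_{i=1}^j\left(1-\frac{z+2i}{N-k+1+i}\right)\ge1-\frac{2j(z+2j)}N\ge\frac12.
\]
Hence $U\ge B(k-1)\ge g\beta(k-1)/200$.

Since $\beta$ is log-concave, $B/\beta$ is nondecreasing.
Therefore $\beta(k-1)/\beta(t)\le B(k-1)/B(t)\le2d$, and
\[
	L\ge\log\frac{\beta(k-1)}{\beta(t)}=\sum_{i=1}^l\log\frac{N-k+1+i}{k-i}\ge l\theta+\frac{l^2}{2k}.
\]
Together with $l<k$, this gives $l\le l_k$.

\medskip\noindent\textit{Step 2: the remaining rounds.}
After round $n_0+\rho_0$ there are $n_1=N-n_0-\rho_0\ge N/2$ rounds, in which the leader has $k_1=k-k_0-1$ down moves.
By \eqref{compatible}, $\alpha\le10^{-3}$ and $z\ge\sqrt N/2$,
\[
	|n_0-2k_0|\le\alpha z+4\sqrt{\alpha k}\le z/4.
\]
Since $n_1-2k_1=z-(\rho_0-1)-(n_0-2k_0)$, we obtain from \eqref{basic}
\begin{equation}
	\frac1{2g}\le\frac{n_1-2k_1}{n_1}\le\frac5{2g}. \label{drift}
\end{equation}
We claim that $l\le k_1$ and
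\begin{equation}
	\binom{n_1}{k_1-l}\Big/\binom{n_1}{k_1}\gtrsim\frac{\beta(t)}{\beta(k-1)}. \label{ratio}
\end{equation}
The first claim is clear if $k_0=0$, and follows from \eqref{large} otherwise.
The left hand side of \eqref{ratio} equals $\prod_{i=1}^l(k_1+1-i)/(n_1-k_1+i)$.
Its ratio to the right hand side is at least
\[
	\prod_{i=1}^l\left(1-\frac{k_0}{k-i}\right)\left(1-\frac{n_0-k_0}{N-k+1+i}\right)^{-1}.
\]
If $k_0=0$, this is at least one.
Otherwise, by \eqref{compatible} and \eqref{large}, both fractions in the product lie in $[0,1/2]$ and differ from $\alpha$ by $O(\sqrt{\alpha/k}+\alpha l/k)$.
The logarithm of the product is then at least $-C(l\sqrt{\alpha/k}+\alpha l^2/k)$.
This is bounded below, because $l^2\le2kL$ and $\alpha L\le1$.

\medskip\noindent\textit{Step 3: the Ehrenfest chain.}
Reverse uniformly chosen moves among the last $n_1$, one at a time, and let $R_J$ be the number of down moves among them after $J$ reversals.
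This Markov chain goes from $u$ to $u-1$ with probability $u/n_1$, and to $u+1$ otherwise.
It is reversible with respect to $\binom{n_1}{u}$.
Write $p_J(u,v)$ for its transition probabilities. We show that
\begin{equation}
	\sum_{J\le J_k}p_J(k_1-l,k_1)\gtrsim g. \label{green}
\end{equation}

Below $k_1$ the drift is at least $1/(2g)$, by \eqref{drift}.
By optional stopping, the time to reach $k_1$ from $k_1-l$ has mean at most $2gl$.
It is therefore at most $4gl_k$ with probability at least $1/2$.
By the strong Markov property, it remains to prove $\sum_{J\le2g^2}p_J(k_1,k_1)\gtrsim g$.

If $g\le100$, the term $J=0$ suffices.
Let $g>100$, $R_0=k_1$ and $j\le g^2$.
From $E[R_{j+1}\mid R_j]=1+(1-2/n_1)R_j$ and \eqref{drift}, we get $\operatorname{Var}R_j\le j$ and $|ER_j-k_1|\le5j/(2g)$.
Hence $|R_j-k_1|\le5g$ with probability at least $3/4$.
For $|u-k_1|\le5g$, \eqref{drift} gives $\binom{n_1}u\le(1+6/g)^{5g}\binom{n_1}{k_1}\le e^{30}\binom{n_1}{k_1}$.
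By reversibility and the Cauchy-Schwarz inequality,
\[
	p_{2j}(k_1,k_1)=\sum_up_j(k_1,u)^2\binom{n_1}{k_1}\Big/\binom{n_1}u\ge\frac{e^{-30}(3/4)^2}{10g+1}.
\]
Summing over $0\le j\le g^2$ proves \eqref{green}.

\medskip\noindent\textit{Step 4: conclusion.}
Since $k$ is compatible with $k_0$ and $\rho_0\le\min\{r,8d\}$, a follower draws $(J,\rho_0)$ with probability at least $1/(2C_0Lg^2\rho_0)$ for each $J\le J_k$.
It then has exactly $k_0$ down moves up to round $n_0+\rho_0$.
It ends with $t=k_0+k_1-l$ down moves with probability $p_J(k_1,k_1-l)$.
By reversibility, \eqref{ratio}, \eqref{green} and Step 1,
\[
	\Pr(D=t\mid\sigma,V)\gtrsim\frac1{Lg^2\rho_0}\cdot\frac{\beta(t)}{\beta(k-1)}\cdot g\gtrsim\frac{\beta(t)}{LU}.
\]
This is \eqref{target}. \qed

\end{document}
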